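# Topology reveals when sparse coding through an unknown nonlinear channel is unique

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classical uniqueness theorems for sparse dictionary learning assume that data depend linearly on their sparse causes. Here we show that the causes can be identified without linearity. Let k-sparse codes pass through an unknown, noisy channel to a receiver that has equally many units and also forms k-sparse codes. Suppose that, on a dense enough training set, the link preserves distances up to a factor L and an additive error η. Then, after one fixed relabeling, the receiver has exactly the sender's active set for every signal whose k activities exceed Cη. Each activity is recovered up to the factor L and an error Cη. The constant C depends only on L, so the threshold has the same order as for a known linear channel. No smoothness, parametric form, independence or side information is used. We characterize the families of supports for which this holds, and show that a receiver of any width has a dedicated unit for each cause. An approximate version holds at constant signal-to-noise ratio with overestimated sparsity.**

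***Index Terms*—Dictionary learning, sparse coding, nonlinear identifiability, compressed sensing, coarse topology**

## I. INTRODUCTION

Sparse coding describes each data point by a few active features [1]. Such features can be read as causes of the data only if every successful sparse description finds the same ones. Hillar and Sommer [2], [3] proved this for linear models. If a suitable set of k-sparse vectors is compressed by a matrix $A$ that is injective on k-sparse vectors, and if

$$A\mathbf a_i=B\mathbf b_i,\qquad i=1,\dots,N, \tag{1}$$

for a matrix $B$ of the same size and k-sparse $\mathbf b_i$, then $\mathbf b_i=PD\mathbf a_i$ for a permutation $P$ and a diagonal $D$. Their motivation was *adaptive compressed sampling* (ACS), the proposal that a brain region learns to read a narrow fiber tract by sparsely coding its input [4].

Fibers, however, rectify, saturate and spike, and the artificial networks now analyzed by sparse coding are also nonlinear. Nonlinearity usually destroys uniqueness. For instance, independent sources cannot be identified after general nonlinear mixing [5].

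To pose the question without linearity, let the channel send $\mathbf a_i$ to a point $y_i$ of an arbitrary metric space. The analogue of the restricted isometry property is

$$L_1^{-1}|\mathbf a_i-\mathbf a_j|-\nu\le \operatorname{dist}(y_i,y_j)\le L_1|\mathbf a_i-\mathbf a_j|+\nu, \tag{2}$$

where $|\cdot|$ is the Euclidean norm and $\nu$ accounts for noise. The receiver forms k-sparse codes $\mathbf b_i$, and a decoder reconstructs each $y_i$ from $\mathbf b_i$ to within $\nu$.

Some stability must be required, since a lookup table can decode any distinct labels. We allow either of two conditions, with $L_2\ge1$:

- the encoder and decoder are both $L_2$-Lipschitz; or
- the decoder is $L_2$-bi-Lipschitz on the codes, and the encoder is arbitrary.

In both cases the triangle inequality gives, with $L=L_1L_2$ and $\eta=3L_2\nu$,

$$L^{-1}|\mathbf a_i-\mathbf a_j|-\eta\le|\mathbf b_i-\mathbf b_j|\le L|\mathbf a_i-\mathbf a_j|+\eta. \tag{3}$$

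We use nothing else about the channel or the receiver.

*Problem 1 (The Nonlinear ACS Problem):* Does (3), together with sparsity of the $\mathbf b_i$, force the receiver's features to be those of the sender?

We prove that it does (Theorem 1). The reason is that the set of sparse codes branches. When one activity falls to zero, several other features can take its place. Three k-dimensional sheets that meet along a wall do not fit into one sheet, so the receiver must switch a unit off whenever the sender does. The main work is to make this argument survive noise at a threshold that does not grow with the dimension.

For linear models, uniqueness was established in [6], [2], [3], and stability in [7], [8]. Nonlinear identifiability has been obtained from auxiliary variables [9], from anchor coordinates [10], and from sparsity of the Jacobian of the mixing map [11], [12]. The last two conditions exclude densely wired channels.

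The closest results use sparsity of the sources themselves. Theis and Amari [13] treat a linear map followed by coordinatewise nonlinearities. Xu et al. [14] treat linear mixing, and piecewise linear mixing under Gaussian assumptions. They also observe that, for general mixing, sparsity does not determine activities up to coordinatewise transformations. Theorem 1 shows what it does determine. To our knowledge, it is the first exact recovery theorem for active sets under arbitrary nonlinear mixing and noise.

The idea that approximate embeddings preserve branching comes from the rigidity theory of buildings, symmetric spaces and cube complexes [15]–[17]. Those results concern unbounded spaces, and their constants may depend on the dimension. We need a finite statement with a dimension-free threshold, and we prove it directly.

Section II states the results, and Section III discusses them. Section IV proves the main theorem, beginning with the easier noiseless case. Section V treats constant signal-to-noise ratio. Two topological facts are proved in the Appendix.

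## II. THE NONLINEAR ACS THEOREM

We treat nonnegative and signed codes together. The sender's set $V$ of *features* is either $\{\mathbf e_1,\dots,\mathbf e_m\}$ or $\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. A *code* $\mathbf a$ is a nonnegative combination of features. The *activity* of $v\in V$ is $a_v=\max(\langle\mathbf a,v\rangle,0)$, and the *pattern* of $\mathbf a$ is

$$\operatorname{pat}(\mathbf a)=\{v\in V:a_v>0\}.$$

The receiver has its own feature set $W\subset\mathbb R^p$ of either kind, with $p\ge k$. We call its elements *units*. The *depth* $d(\mathbf x)$ of a vector is the k-th largest absolute value among its entries.

Let $K$ be a family of k-element patterns that together contain every feature. Write $\operatorname{Cone}(S)$ for the nonnegative span of $S$. The sender's possible signals form the set

$$X=\bigcup_{S\in K}\operatorname{Cone}(S).$$

We call $K$ *thick* if every $(k-1)$-subset of a member of $K$ lies in at least three members.

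The family of all patterns is thick for signed codes when $m>k$, and for nonnegative codes when $m\ge k+2$. Much smaller families also qualify. The k-subsets of cyclic intervals of length $k+2$ form a thick family of size $O(mk^2)$.

**Theorem 1 (The Nonlinear ACS Theorem):** For each $L\ge1$ there is a constant $C$, bounded by a polynomial in $L$, with the following property.

Let $K$ be thick, $\eta>0$ and $R\ge Ck^{3/2}\eta$. Let $\mathbf a_1,\dots,\mathbf a_N\in X$ come within $\eta$ of every point of $X$ of norm at most $10L^2R$. Let $\mathbf b_1,\dots,\mathbf b_N$ be k-sparse receiver codes satisfying (3). Then there is an injection $\pi:V\to W$ such that every pair $(\mathbf a,\mathbf b)=(\mathbf a_i,\mathbf b_i)$ with $|\mathbf a|\le R$ satisfies the following.

(i) If $|W|=|V|$ and $d(\mathbf a)\ge C\eta$, then $\operatorname{pat}(\mathbf b)=\pi(\operatorname{pat}(\mathbf a))$, and

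$$a_v/L-C\eta\le b_{\pi(v)}\le La_v+C\eta\qquad\text{for all }v\in V. \tag{4}$$

(ii) For $W$ of any size, $b_{\pi(v)}\le La_v+Ck\eta$ for all $v\in V$.

(iii) For $W$ of any size, if $\mathbf a$ is within $\eta$ of $sv$ with $0\le s\le R$, then $\mathbf b$ is within $Ck^{3/2}\eta$ of $s'\pi(v)$ for some $s'\in[s/L,Ls]$.

Parts (ii) and (iii) say that, up to noise, the unit $\pi(v)$ responds to $v$ presented alone and never responds without $v$.

*Remark 1:* The threshold in (i) is optimal up to $C$. Even for the identity channel, one entry smaller than $\eta/2$ can be deleted from each code without violating (3). The factors in (4) are attained by rescaling.

*Remark 2:* The receiver need not know $k$ or $m$ in advance. Lemma 3 below shows that its codes cannot all be $(k-1)$-sparse, and the existence of $\pi$ shows that $|W|\ge|V|$. So part (i) applies to any receiver that minimizes first sparsity and then width, subject to (3).

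*Remark 3:* Both minimizations matter. Rotating two signed coordinates mixes their features and costs only one more active unit. With one more available unit, the nonnegative code

$$\mathbf b=(a_1-\mu,\ a_2-\mu,\ a_3,\dots,a_m,\ \mu),\qquad \mu=\min(a_1,a_2), \tag{5}$$

is k-sparse and bi-Lipschitz in $\mathbf a$, but does not preserve patterns.

In the setting of (1), the conclusion takes a familiar form.

**Corollary 1:** In Theorem 1, let both codes be signed, let $p=m>k\ge2$, and let $K$ contain all patterns. There is one signed permutation matrix $P$ such that $\mathbf b_i=PD_i\mathbf a_i$ whenever $|\mathbf a_i|\le R$ and $d(\mathbf a_i)\ge C\eta$. Here $D_i$ is positive diagonal, with entries within $C\eta/d(\mathbf a_i)$ of $[1/L,L]$.

*Proof:* Two features that are not opposite lie in a common pattern, so by (i) their images are not opposite. Since $\pi$ permutes the pairs of features, it also takes opposite pairs to opposite pairs. Now apply (4). ∎

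The dependence of $D_i$ on $i$ is unavoidable, because a channel may apply a gain that depends on the whole signal. Without noise, no control of distances is needed to recover patterns, and thickness is exactly the right condition.

**Theorem 2 (Characterization):** Let $K$ be thick and $|W|=|V|$. Let $F$ be a continuous injection from $X$ to the k-sparse receiver codes, with $|F(\mathbf a)|\to\infty$ as $|\mathbf a|\to\infty$. Then some bijection $\pi$ satisfies $\operatorname{pat}(F(\mathbf a))=\pi(\operatorname{pat}(\mathbf a))$ for all $\mathbf a\in X$. If $K$ is not thick, this statement and Theorem 1(i) both fail, even for a 2-bi-Lipschitz map.

Our last result allows noise proportional to the norm of the whole signal, and lets the receiver overestimate both sparsity and width. Write $[m]=\{1,\dots,m\}$, and write $\triangle$ for symmetric difference.

**Theorem 3 (Constant Signal-to-Noise Ratio):** For all $L\ge1$ and $\delta\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $k\ge1/\varepsilon$, $m\ge k/\varepsilon$ and $p\le m(m/k)^\varepsilon$. Let $F$ assign a $(1+\varepsilon)k$-sparse vector in $\mathbb R^p$ to each k-sparse $\mathbf a\in[0,1]^m$, so that (3) holds for all pairs with $\eta=\varepsilon\sqrt k$.

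Then there is a map $\pi:[m]\to[p]$ such that all but a fraction $\delta$ of the k-sets $S\subseteq[m]$ satisfy $|\pi(S)|\ge(1-\delta)k$ and

$$|\operatorname{supp}F(\mathbf a)\,\triangle\,\pi(S)|\le\delta k$$

for every $\mathbf a$ with support $S$ and nonzero entries in $[\delta,1]$.

## III. DISCUSSION

The linear theorem of [2] needs no stability assumption on the receiver. That freedom cannot extend to nonlinear decoders. Theorem 1 shows that once stability is imposed, no other assumption about the form of the channel or decoder is needed.

For the smallest permitted $R$, the training set can have size $|K|\,O_L(k^{3/2})^k$. An exponential dependence on $k$ is necessary for any choice of samples. If $N\le e^{ck}$ for a small absolute constant $c$, the Johnson–Lindenstrauss lemma [18] embeds the samples in $\mathbb R^k$ with $L=2$. After a translation, all these receiver codes have the same pattern.

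Several questions remain. We do not know the best exponent in $R\ge Ck^{3/2}\eta$; the signals covered by (i) already have norm at least $C\sqrt k\,\eta$. Theorem 3 does not recover activities, and it does not assert that $\pi$ is injective on all of $[m]$. Indeed, one real coordinate can serve two nonnegative features through its sign. Finally, our results describe every successful receiver, but they do not show that a learning rule finds one.

*Implications for theoretical neuroscience:* Condition (2) holds for a restricted isometry followed by ON and OFF rectification, or by unknown response curves with slopes bounded above and below. It survives bounded quantization error and any fixed number of such stages. The ACS account of communication therefore extends to these channels. A stable receiver that matches the sender's sparsity and size must have the sender's firing patterns, although it knows nothing of the wiring or the response curves.

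*Implications for applications:* For data with a thick family of k-element patterns, the features of a stable k-sparse autoencoder are meaningful even if the underlying representation is not linear. At any width, each true feature has its own unit. Extra width can make that unit fall silent in combinations, as in (5). This resembles the feature absorption observed in practice [19]. It also shows that surplus units need not be idle, even with a linear decoder (compare [2, Corollary 2]).

## IV. PROOF OF THEOREM 1

Write $\mathbf 1_S=\sum_{v\in S}v$. We often use the following consequence of thickness: if $v\in S\in K$, then $v$ can be *swapped* for some $v'\ne v$ to give another member of $K$. We first prove Theorem 2, whose argument is a model for the general one.

*Proof of Theorem 2:* Let $O_S$ be the set of codes with pattern exactly $S$, and let $T$ range over k-element receiver patterns. The map $F$ is proper, so it is closed and is a homeomorphism onto its image.

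First, $F(\mathbf a)\in O_T$ forces $\mathbf a$ to have $k$ active features. Otherwise we may move $\mathbf a$ slightly so that it has exactly $k-1$. Three cones then meet at $\mathbf a$. Two of them form a k-disc around $\mathbf a$, whose image contains a neighborhood of $F(\mathbf a)$ by invariance of domain [20, Theorem 2B.3]. Nearby points of the third cone contradict injectivity.

The sets $F(O_S)\cap O_T$ are disjoint and open in $O_T$, again by invariance of domain. Their union $F(X)\cap O_T$ is closed in $O_T$. So $O_T$ either misses the image or lies in a single $F(O_S)$. By Lemma 7 in the Appendix, the points of $O_S$ that map into some $O_T$ are dense. Hence $F(\operatorname{Cone}(S))$ is a union of cones $\operatorname{Cone}(T)$.

By swapping, the ray through $v$ is the intersection of the cones $\operatorname{Cone}(S)$ with $v\in S$. Its image is thus a union of coordinate cones, and it is homeomorphic to a ray. It must be the ray through a single unit $\pi(v)$. The map $\pi$ is injective, hence bijective.

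If $\pi(v)\in T$ and $\operatorname{Cone}(T)\subseteq F(\operatorname{Cone}(S))$, then $v\in S$. Therefore $F(\operatorname{Cone}(S))=\operatorname{Cone}(\pi(S))$. Every face of a cone is an intersection of cones, again by swapping, so all patterns are preserved.

Conversely, suppose a $(k-1)$-pattern $J$ lies in only one or two members $J\cup\{v_i\}$ of $K$. Write the points of their cones as

$$\mathbf x+t^+v_1+t^-v_2,\qquad \mathbf x\in\operatorname{Cone}(J),$$

where $t^\pm=\max(\pm t,0)$, and $t\ge0$ if there is only one cone. Let $F$ increase $t$ by $\frac1{10}(\frac12-|\mathbf a-\mathbf 1_J|)^+$ and fix the rest of $X$.

This increment is $\frac1{10}$-Lipschitz and vanishes off these cones, and the coordinates $(\mathbf x,t)$ distort distances by at most $\sqrt2$. So $F$ is 2-bi-Lipschitz. It gives $\mathbf 1_J$ a k-th active feature. Nearby points of small positive depth have images with depth bounded below, which contradicts (4) for small $\eta$. ∎

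With noise, the general proof has four pieces. Shallow signals have shallow codes (Lemma 1). The deep part of a receiver cone is covered from a single sender cone (Lemma 2). Deep codes occur near every signal (Lemma 3). Rays go near rays (Lemma 4). The last two pieces lose powers of $k$, and a final continuation argument removes that loss from part (i).

**Setup.** Rescale both spaces so that $5L\eta=1$. For $\mathbf a\in X$ with $|\mathbf a|\le10L^2R$, write $\mathbf a\sim\mathbf b_i$ if $|\mathbf a-\mathbf a_i|<2\eta$, and call $\mathbf b_i$ a *code of* $\mathbf a$. Every such $\mathbf a$ has a code. By (3), if $\mathbf a\sim\mathbf b$ and $\mathbf a'\sim\mathbf b'$, then

$$|\mathbf b-\mathbf b'|\le L|\mathbf a-\mathbf a'|+1,\qquad|\mathbf a-\mathbf a'|\le L|\mathbf b-\mathbf b'|+1. \tag{6}$$

Let $G(\mathbf a)$ be the average of the $\mathbf b_i$ with weights proportional to $(2\eta-|\mathbf a-\mathbf a_i|)^+$. The map $G$ is continuous, although its values need not be sparse. It lies within 1 of every code of $\mathbf a$, so

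$$|G(\mathbf a)-G(\mathbf a')|\le L|\mathbf a-\mathbf a'|+3,\qquad|\mathbf a-\mathbf a'|\le L|G(\mathbf a)-G(\mathbf a')|+3L. \tag{7}$$

Depth is 1-Lipschitz. Two k-sparse vectors with $|\mathbf x-\mathbf x'|<d(\mathbf x)$ have the same pattern.

We use three constants independent of $k$ and four larger scales:

$$c_1=20L^3,\qquad c_2=7Lc_1,\qquad c_3=4Lc_2,$$

$$r_1=15Lc_2k,\qquad r_2=18L^2\sqrt k\,r_1,\qquad r_3=5Lr_2,\qquad r_4=10Lr_3.$$

Taking $C$ large ensures $R\ge100Lr_4$.

**Lemma 1:** If $\mathbf a\sim\mathbf b$, $|\mathbf a|\le9L^2R$ and $d(\mathbf a)\ge c_1$, then $d(\mathbf b)\le3L\,d(\mathbf a)$.

*Proof:* Delete a smallest activity from $\mathbf a$ to get $\mathbf a^0$, with pattern $J$. Choose distinct $v_1,v_2,v_3$ that complete $J$ to members of $K$. On the ball of radius $c_1$ in $\operatorname{Span}(J)\times\mathbb R$, define

$$\iota(\mathbf x,t)=\mathbf a^0+\mathbf x+t^+v_1+t^-v_2.$$

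These points lie in $X$ because $d(\mathbf a)\ge c_1$. The map $\iota$ is 1-Lipschitz and shrinks distances by at most $\sqrt2$. The point $\mathbf a^*=\mathbf a^0+4Lv_3$ is at distance at least $4L$ from its image.

By (6), the codes of all these points lie within $L(d(\mathbf a)+c_1)+1\le3L\,d(\mathbf a)$ of $\mathbf b$. If the lemma fails, they all have the pattern $T$ of $\mathbf b$. Then $G$ maps these points into the k-dimensional space $\operatorname{Span}(T)$.

By (7), Lemma 6 applies to $G\circ\iota$ with $\Lambda=2L$ and $\kappa=5L$. Its image contains the open ball of radius $10L^2-5/2$ around $G(\mathbf a^0)$ in that space. Since $|G(\mathbf a^*)-G(\mathbf a^0)|\le4L^2+3$, some point in the image of $\iota$ has the same $G$-value as $\mathbf a^*$. By (7) it is within $3L$ of $\mathbf a^*$, a contradiction. ∎

Call $\mathbf a$ *regular* if $|\mathbf a|\le9L^2R$, $d(\mathbf a)\ge c_1$, and $G(\mathbf a)$ is k-sparse with depth at least $c_2$. Its *type* is $(\operatorname{pat}(\mathbf a),\operatorname{pat}(G(\mathbf a)))$. The condition on $G(\mathbf a)$ holds whenever some code of $\mathbf a$ has depth at least $c_2+1$, since all codes of $\mathbf a$ then share a pattern.

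**Lemma 2:** Let $\mathbf a$ be regular of type $(S,T)$, with $|\mathbf a|\le2R$. If $\mathbf z$ has pattern $T$, depth at least $c_2$, and $|\mathbf z-G(\mathbf a)|\le5LR$, then $\mathbf z=G(\mathbf a')$ for a regular $\mathbf a'$ of type $(S,T)$.

*Proof:* Let $\mathbf x$ be any regular point of type $(S,T)$. Its codes have depth at least $c_2-1\ge6Lc_1$, so Lemma 1 gives $d(\mathbf x)\ge2c_1$. The ball of radius $c_1$ around $\mathbf x$ in $\operatorname{Span}(S)$ therefore consists of points with pattern $S$ and depth at least $c_1$.

The codes of these points lie within $Lc_1+2<c_2$ of $G(\mathbf x)$, so they have pattern $T$. By (7) and Lemma 6, the image of the ball under $G$ contains the closed unit ball around $G(\mathbf x)$ in $\operatorname{Span}(T)$.

Now walk from $G(\mathbf a)$ to $\mathbf z$ along a segment, in steps of length at most 1. The whole segment has pattern $T$ and depth at least $c_2$. Each step gives a preimage with pattern $S$ and depth at least $c_1$. By (7) its norm is at most $2R+5L^2R+3L\le9L^2R$. It is thus regular, and the walk continues. ∎

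**Lemma 3:** If $S\in K$, $\mathbf a\in\operatorname{Cone}(S)$ and $|\mathbf a|\le R$, there is a regular $\mathbf a'\in\mathbf a+\operatorname{Cone}(S)$ with $|\mathbf a'-\mathbf a|\le r_1$.

*Proof:* Put $r=5Lc_2\sqrt k$. Consider the ball of radius $r$ in $\operatorname{Span}(S)$ around $\mathbf a+(r+c_1)\mathbf 1_S$. Its points lie in $\mathbf a+\operatorname{Cone}(S)$, have depth at least $c_1$, and are within $3r\sqrt k=r_1$ of $\mathbf a$.

Suppose none is regular. Then all their codes have depth below $c_2+1$, so $G$ has depth below $c_2+2$ on the ball. Let $\sigma$ shrink each coordinate toward zero by $c_2+2$, stopping at zero. The continuous map $\sigma\circ G$ takes $(k-1)$-sparse values. If $\mathbf x\sim\mathbf b$, then

$$|\sigma(G(\mathbf x))-\mathbf b|\le1+(c_2+2)\sqrt k\le2c_2\sqrt k.$$

By (6), two points with the same image are at distance at most $4Lc_2\sqrt k+1<r$. This contradicts Lemma 7. ∎

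**Lemma 4:** If $\mathbf 0\sim\mathbf b$, then $|\mathbf b|<r_3$. If $sv\sim\mathbf b$ with $v\in V$ and $0<s\le R$, then $\mathbf b$ is within $2r_3$ of $\beta w$ for some $w\in W$ and $\beta\ge0$.

*Proof:* Let $\mathbf a$ be $\mathbf 0$ or $sv$, let $J$ be its pattern, and put $q=|J|+1$.

We first note that a point $\mathbf x$ within distance $\rho$ of $\operatorname{Cone}(S)$ for every $S\in K$ containing $J$ satisfies

$$\operatorname{dist}(\mathbf x,\operatorname{Span}(J))\le\sqrt{k+1}\,\rho. \tag{8}$$

To see this, fix one such $S$. Swapping out any $u\in S\setminus J$ shows that $x_u\le\rho$, and

$$\Big|\mathbf x-\sum_{u\in J}x_uu\Big|^2=\operatorname{dist}(\mathbf x,\operatorname{Cone}(S))^2+\sum_{u\in S\setminus J}x_u^2.$$

We claim that $\mathbf b$ does not have $q$ disjoint blocks of coordinates, each of norm at least $r_3$. Suppose it does, and let the norms be $n_1,\dots,n_q$. For $t\in[0,1]^q$, let $M_t$ be the diagonal matrix that multiplies block $j$ by $1+t_jr_3/n_j$ and fixes all other coordinates. Its entries lie in $[1,2]$, and

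$$|M_t\mathbf b-M_{t'}\mathbf b|=r_3|t-t'|.$$

For each $S\supseteq J$, Lemma 3 gives a regular point with pattern $S$ whose $G$-value $\mathbf z^S$ is within $2Lr_1$ of $\mathbf b$. Applying $M_t$ preserves the pattern of $\mathbf z^S$, does not lower its depth, and moves it by at most $2r_3+2Lr_1$. By Lemma 2, $M_t\mathbf z^S=G(\mathbf x_t^S)$ for some $\mathbf x_t^S\in\operatorname{Cone}(S)$.

Since $|M_t\mathbf z^S-M_t\mathbf b|\le4Lr_1$, inequality (7) gives

$$|\mathbf x_t^S-\mathbf x_{t'}^{S'}|\le Lr_3|t-t'|+9L^2r_1. \tag{9}$$

Fix one $S$ and write $\mathbf x_t=\mathbf x_t^S$. By (9) with $t=t'$, and by (8), each $\mathbf x_t$ is within $r_2$ of $\operatorname{Span}(J)$. The other half of (7) gives

$$r_3|t-t'|\le L\big(|\mathbf x_t-\mathbf x_{t'}|+r_2\big). \tag{10}$$

If $q=1$, then $|\mathbf x_0-\mathbf x_1|\le2r_2$, and (10) contradicts $r_3=5Lr_2$.

If $q=2$, move $t$ in small steps halfway around the circle inscribed in $[0,1]^2$, and let $t^*$ be its antipode. The quantity $\langle\mathbf x_t-\mathbf x_{t^*},v\rangle$ ends at the negative of its starting value. By (9) it changes by at most $2r_2$ per step, so at some step its absolute value is at most $r_2$. There $|\mathbf x_t-\mathbf x_{t^*}|\le3r_2$ and $|t-t^*|=1$, which again contradicts (10). This proves the claim.

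For $q=1$ the claim says that $|\mathbf b|<r_3$. For $q=2$, if some entry has magnitude at least $r_3$, the remaining entries have norm below $r_3$. If there is no such entry, collecting entries greedily into a first block shows that $|\mathbf b|^2<3r_3^2$. ∎

*Proof of Theorem 1:*

**The map $\pi$.** Let $sv\sim\mathbf b$ with $r_4\le s\le R$. By (6) and Lemma 4, $\mathbf b$ is within $2r_3$ of some $\beta w$, where

$$6r_3\le s/L-4r_3\le\beta\le Ls+4r_3. \tag{11}$$

Two such vectors with different units $w$ are at distance at least $6r_3>4r_3+L+1$. So $w$ does not change when the code is changed or when $s$ changes by at most 1. Call this common unit $\pi(v)$. Part (iii) follows, since for $s<r_4$ all the vectors involved have norm $O_L(k^{3/2})$.

The key property of $\pi$ is the following:

$$\mathbf a\text{ regular of type }(S,T),\quad|\mathbf a|\le2R,\quad\pi(v)\in T\quad\Longrightarrow\quad v\in S. \tag{12}$$

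To prove it, take $r_4v\sim\mathbf b$, take $\beta$ as in (11), and put $\mathbf z=\beta\pi(v)+c_2\mathbf 1_T$. This vector has pattern $T$ and depth at least $c_2$, and $|\mathbf z-\mathbf b|\le3r_3$. Also $|G(\mathbf a)|\le2LR+r_3+2$, so $|\mathbf z-G(\mathbf a)|\le5LR$. Lemma 2 gives $\mathbf z=G(\mathbf a')$ with $\operatorname{pat}(\mathbf a')=S$. By (6),

$$|\mathbf a'-r_4v|\le L(3r_3+1)+1<r_4.$$

Thus $a'_v>0$, which proves (12).

Given $v\ne v'$, choose $S\in K$ that contains $v$ but not $v'$. Lemma 3 gives a regular point with pattern $S$ within $r_1$ of $r_4v$. Its $G$-value is within $Lr_1+2+2r_3<\beta$ of $\beta\pi(v)$, so $\pi(v)$ is active in it. By (12), $\pi(v')$ is not. Hence $\pi$ is injective.

**Part (ii).** Let $\mathbf a\sim\mathbf b$ with $|\mathbf a|\le R$. The point $\mathbf a-a_vv$ lies in some $\operatorname{Cone}(S)$ with $v\notin S$. Take a regular $\mathbf a'$ with pattern $S$ within $r_1$ of it. By (12), $\pi(v)$ is inactive in $G(\mathbf a')$. Therefore

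$$b_{\pi(v)}\le|\mathbf b-G(\mathbf a')|\le L(a_v+r_1)+2.$$

**Part (i).** Now $\pi$ is a bijection. By (12), every regular point of norm at most $2R$ has type $(S,\pi(S))$. By Lemma 3, each $S\in K$ has such a point within $r_1$ of the origin.

Let $\mathbf a$ be regular with pattern $S$ and $|\mathbf a|\le R$, and put $\mathbf z=G(\mathbf a)$. Swap $v\in S$ for $v'$ to get $S'\in K$, and set

$$\mathbf z'=\mathbf z-z_{\pi(v)}\pi(v)+c_2\pi(v').$$

This vector has pattern $\pi(S')$, depth at least $c_2$, and norm at most $|\mathbf z|\le2LR$. Apply Lemma 2 from the regular point with pattern $S'$ near the origin. It gives $\mathbf z'=G(\mathbf a')$ with $a'_v=0$. By (7),

$$a_v\le|\mathbf a-\mathbf a'|\le L(z_{\pi(v)}+c_2)+3L. \tag{13}$$

No power of $k$ appears in (13), and this lets us spread regularity. Consider the convex set

$$\Omega_S=\{\mathbf a:\operatorname{pat}(\mathbf a)=S,\ d(\mathbf a)\ge c_3,\ |\mathbf a|\le R\}.$$

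It contains a regular point, by Lemma 3 applied at $c_3\mathbf 1_S$. If $\mathbf a\in\Omega_S$ is regular, (13) gives $d(G(\mathbf a))\ge3c_2-3$. Any point of $\Omega_S$ within 1 of $\mathbf a$ has its codes within $L+2$ of $G(\mathbf a)$. These codes have depth at least $c_2+1$, so that point is regular too. By convexity, all of $\Omega_S$ is regular.

Consequently every code $\mathbf b$ of a point $\mathbf a\in\Omega_S$ has pattern $\pi(S)$. For $v\in S$, inequality (13) gives $b_{\pi(v)}\ge a_v/L-c_2-4$.

For the upper bound, the point $\mathbf a-a_vv+c_3v'$ lies in $\Omega_{S'}$, so $\pi(v)$ is inactive in its codes. By (6), $b_{\pi(v)}\le L(a_v+c_3)+1$. Undoing the rescaling completes the proof. ∎

## V. PROOF OF THEOREM 3

At this noise level a single wall cannot be resolved, so we replace topology by counting. We show that the receiver's support is nearly constant on each cone, and that signals sharing half their features share half their units. An argument in the style of Friedgut, Kalai and Naor [21] then produces $\pi$.

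Suppose the theorem fails for some $L$ and $\delta$, and take a sequence of counterexamples with $\varepsilon\to0$. Asymptotic notation refers to this sequence, with $\theta,\gamma\in(0,1]$ fixed. A random quantity is $o(k)$ if its ratio to $k$ tends to zero in probability. "With high probability" means with probability $1-o(1)$.

Put $\lambda=m/k\to\infty$. For $s\le2k$, each of $[m]$ and $[p]$ has at most

$$e^k\lambda^{(1+\varepsilon)s}=\lambda^{s+o(k)}$$

subsets of size at most $s$. This follows from $\sum_{i\le s}\binom pi\le x^{-s}(1+x)^p$ with $x=\lambda^{-1-\varepsilon}$. Also $\binom ms\ge\lambda^s$ for $s\le k$.

Let $Q_\theta(I)$ be the set of vectors with support $I$ and nonzero entries in $[\theta,1]$. A random set $I\subseteq[m]$ is *$\kappa$-typical* if its law is permutation invariant, $|I|\le k$, and $|I|=\kappa k+o(k)$.

**Lemma 5:** Let $I$ be $\kappa$-typical. Let $\mathcal T$ be a family of at most $\lambda^{(\kappa-\gamma)k+o(k)}$ subsets of $[p]$, each of size at most $2k$. With high probability, for all $\mathbf a\in Q_\theta(I)$ and $T\in\mathcal T$, the entries of $F(\mathbf a)$ outside $T$ have norm greater than $r=\theta\sqrt{\gamma k}/(10L)$.

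*Proof:* All values of $F$ lie within $2L\sqrt k$ of $F(\mathbf 0)$. Their restrictions to a fixed $T$ can therefore be divided into $e^{O(k)}=\lambda^{o(k)}$ cells of diameter $r$.

Suppose $I$ and $I'$ violate the conclusion through $\mathbf a$ and $\mathbf a'$, with the same $T$ and the same cell. Then $|F(\mathbf a)-F(\mathbf a')|\le3r$, so $|\mathbf a-\mathbf a'|\le4Lr$ for small $\varepsilon$. Hence $|I\triangle I'|\le(4Lr/\theta)^2\le\gamma k/2$.

Thus at most $\lambda^{(\kappa-\gamma/2)k+o(k)}$ sets violate the conclusion. Each set of size at least $(\kappa-\gamma/4)k$ has probability at most $\lambda^{-(\kappa-\gamma/4)k}$, and the lemma follows. ∎

**Supports are nearly constant on cones.** Put $\theta'=\theta/(20L)$, and let $\mathcal T$ consist of all sets of size at most $(\kappa-\gamma)k$. For small $\gamma$, Lemma 5 gives two facts with high probability.

(a) If $S$ is 1-typical, then for each $\mathbf a\in Q_\theta(S)$ the vector $F(\mathbf a)$ has more than $(1-\gamma)k$ nonzero entries. Fewer than $2\gamma k$ of them have magnitude below $\theta'$. Otherwise, deleting $\lceil2\gamma k\rceil$ small entries would contradict the lemma.

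(b) If $I$ is $\frac12$-typical, then more than $(\frac12-\gamma)k$ entries of $F(\mathbf 1_I)$ have magnitude at least $\sqrt\gamma/(20L)$. Otherwise, deleting all smaller entries would contradict the lemma with $\theta=1$.

Join two points of $Q_\theta(S)$ by at most $3L/(\theta'\sqrt\gamma)$ steps of length at most $\theta'\sqrt{\gamma k}/(2L)$. Each step moves $F$ by at most $\theta'\sqrt{\gamma k}$, so by (a) it removes at most $3\gamma k$ indices from the support. The total loss is at most $9L\sqrt\gamma\,k/\theta'$.

Write $T(S)=\operatorname{supp}F(\mathbf 1_S)$. Since $\gamma$ is arbitrary and $\theta'$ does not depend on it, every 1-typical $S$ satisfies

$$\max_{\mathbf a\in Q_\theta(S)}|\operatorname{supp}F(\mathbf a)\,\triangle\,T(S)|=o(k). \tag{14}$$

**Shared features give shared units.** Draw $j_1,\dots,j_k$ independently and uniformly from $[m]$, and let $S$ be their set of values. Resample each with probability $\frac12$ to obtain $S'$, and let $I$ be the set of values at the positions kept. Then $S$ and $S'$ are 1-typical, and $I$ is $\frac12$-typical.

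Take $\theta=\gamma/(40L^2)$. The vector $F(\mathbf 1_I+\theta\mathbf 1_{S\setminus I})$ is within $2L\theta\sqrt k$ of $F(\mathbf 1_I)$. Its support therefore contains all but $\gamma k$ of the large entries in (b). By (14), $T(S)$ contains all but $\gamma k+o(k)$ of them, and so does $T(S')$. As $\gamma$ is arbitrary,

$$\mathbb E|T(S)\cap T(S')|\ge k/2-o(k). \tag{15}$$

Let $f_l$ be the indicator of $l\in T(S)$, and let $\mu_l=\mathbb Ef_l$. The set $U=\{l:\mu_l\ge\gamma\}$ has at most $2k/\gamma$ elements, so it has $\lambda^{o(k)}$ subsets. Apply Lemma 5 to the sets of size at most $2k$ with at most $(1-\gamma)k$ elements outside $U$. With high probability $|T(S)\cap U|\le2\gamma k$. Hence $\sum_l\mu_l^2\le4\gamma k+o(k)$ for every $\gamma$, that is,

$$\sum_l\mu_l^2=o(k). \tag{16}$$

**Units depend on single features.** We use the Efron–Stein decomposition [22, Section 8.3]. It writes a function of $j_1,\dots,j_k$ as a sum of orthogonal parts of degrees $0,\dots,k$. Averaging over our resampling multiplies the part of degree $d$ by $2^{-d}$.

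Let $w_d$ be the sum over $l$ of the squared norms of the degree-$d$ parts of $f_l$. Then $\sum_dw_d\le(1+\varepsilon)k$. By (16), $w_0=o(k)$, and by (15), $\sum_d2^{-d}w_d\ge k/2-o(k)$. Together these give $\sum_{d\ge2}w_d=o(k)$. Thus

$$\sum_l\mathbb E(f_l-g_l)^2=o(k),\qquad g_l=\sum_{i=1}^k\varphi_l(j_i), \tag{17}$$

where $\varphi_l(j)=\mathbb E[f_l\mid j_1=j]-\mu_l$ has mean zero and lies in $[-1,1]$.

By independence,

$$\mathbb Eg_l^2=k\,\mathbb E\varphi_l^2\le\mu_l,\qquad\mathbb Eg_l^3=k\,\mathbb E\varphi_l^3,\qquad\mathbb Eg_l^4\le4\mu_l.$$

Since $f_l\in\{0,1\}$, we have $|g_l^2(1-g_l)|\le|f_l-g_l|\,(|g_l|+g_l^2)$. Cauchy–Schwarz and (17) now give

$$k\sum_l\mathbb E\,\varphi_l^2(1-\varphi_l)\le\Big(o(k)\cdot10\sum_l\mu_l\Big)^{1/2}=o(k). \tag{18}$$

Let $\chi_l(j)$ be the indicator of $\varphi_l(j)>\frac12$, and put $h_l=\sum_i\chi_l(j_i)$. We have $(\varphi_l-\chi_l)^2\le2\varphi_l^2(1-\varphi_l)$, so by (18) the variances of $h_l-g_l$ sum to $o(k)$. Their means are $k\,\mathbb E\chi_l\le4\mu_l$, whose squares sum to $o(k)$ by (16). Since $f_l-h_l$ is an integer, (17) yields

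$$\sum_l\mathbb E|f_l-h_l|\le\sum_l\mathbb E(f_l-h_l)^2=o(k).$$

Writing $H(j)=\{l:\chi_l(j)=1\}$, we conclude that

$$\Big|T(S)\,\triangle\bigcup_{j\in S}H(j)\Big|=o(k),\qquad\mathbb E|H(j_1)|\le1+o(1). \tag{19}$$

**Almost every feature has one unit.** Suppose that, along a subsequence, $H(j)$ is empty for a fraction at least $2\gamma$ of the features. By (19), with high probability $T(S)$ differs in $o(k)$ indices from a union of at most $(1-\gamma)k$ sets $H(j)$. There are only $\lambda^{(1-\gamma)k+o(k)}$ such sets, which contradicts Lemma 5.

So $H(j_1)$ is empty with probability $o(1)$, and (19) gives $\mathbb E(|H(j_1)|-1)^+=o(1)$. Choose $\pi(j)\in H(j)$ when possible, and arbitrarily otherwise. Then $|T(S)\triangle\pi(S)|=o(k)$.

Finally, add $o(k)$ random elements to $S$ to obtain a uniformly random k-set $\tilde S$. This moves $F(\mathbf 1_S)$ by $o(\sqrt k)$, so (a), applied to both sets, gives $|T(\tilde S)\triangle T(S)|=o(k)$. Hence $|T(\tilde S)\triangle\pi(\tilde S)|=o(k)$, and (a) also gives $|\pi(\tilde S)|\ge k-o(k)$. Applying (14) to $\tilde S$ with $\theta=\delta$ shows that the theorem holds far enough along the sequence, a contradiction. ∎

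## APPENDIX: TOPOLOGY

Both facts below are classical in substance. They are quantitative forms of invariance of domain and of Lebesgue's covering theorem. We include proofs because we need constants independent of $k$. Let $\mathcal B$ be the closed ball of radius $r$ around the origin of $\mathbb R^k$.

**Lemma 6:** Let $g:\mathcal B\to\mathbb R^k$ be continuous. Suppose that $|x-x'|\le\Lambda|g(x)-g(x')|+\kappa$ for all $x,x'$, where $\kappa<r$. Then $g(\mathcal B)$ contains every $z$ with $|z-g(0)|<(r-\kappa)/\Lambda$.

*Proof:* Assume $g(0)=0$. For $|x|=r$ and $t\in[0,1]$, we have $|g(x)-g(-tx)|\ge(r-\kappa)/\Lambda>|z|$. Hence

$$g(x)-g(-tx)-(1-t)z$$

is a homotopy on the sphere, avoiding zero, from $g-z$ to an odd map. By Borsuk's theorem [20, Proposition 2B.6], an odd map from the sphere to $\mathbb R^k\setminus\{0\}$ is not null-homotopic. So $g-z$ vanishes somewhere in $\mathcal B$. ∎

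**Lemma 7:** A continuous map $g$ from $\mathcal B$ to the $(k-1)$-sparse vectors of $\mathbb R^p$ takes the same value at two points whose distance is at least $r$.

*Proof:* Suppose not. By compactness, there is $\epsilon>0$ such that $|g(x)-g(x')|<\epsilon$ implies $|x-x'|<r$. The image lies in a compact polyhedron of dimension at most $k-1$. Triangulate it with simplices of diameter below $\epsilon/2$, and let $\lambda_u$ be the barycentric coordinate of the vertex $u$.

Whenever $\lambda_u\circ g$ is not identically zero, choose $x_u$ with $\lambda_u(g(x_u))>0$. Define

$$h(x)=\sum_u\lambda_u(g(x))\,x_u.$$

Every $x_u$ that contributes to this sum is at distance less than $r$ from $x$. By compactness, $|h(x)-x|\le r'$ on $\mathcal B$ for some $r'<r$.

For $|z|\le r-r'$, the map $x\mapsto z+x-h(x)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, where $h(x)=z$. So the image of $h$ contains a k-dimensional ball. But that image lies in finitely many simplices of dimension at most $k-1$, a contradiction. ∎
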